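# Exact capacity of the mixed Hopfield model with a sub-extensive number of mismatched patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Hebbian network of $N$ Ising neurons storing $P$ patterns, each with $K$ binary and $N-K$ Gaussian entries, when $P$ and $K$ are $o(N)$. Leuzzi, Patti and Ricci-Tersenghi left this regime open. Their replica symmetric theory extrapolates to the zero temperature capacity $P=0.1379\,K^2/N$. For $P\to\infty$ and $0\le T<1$ we compute, to order $\sqrt{NP}$, the free energy of the states aligned with one pattern. It has a retrieval minimum below an explicit load $\gamma_c(T)K^2/N$ and none above it. At $T=0$ the solution has full replica symmetry breaking and $\gamma_c\simeq0.1434$. For $1/5\le T<1$ the same load is the threshold of the Glauber dynamics started from a corrupted pattern. Below it, apart from finitely many values of $\lim PN/K^2$, the pattern is retrieved and held for $e^{c\sqrt{NP}}$ sweeps. Above it, the overlap leaves the retrieval range in $O(\sqrt{N/P})$ sweeps. Finally, for any $2\le P=o(N)$, zero temperature descent from the signs of a pattern keeps the maximal overlap if and only if $K\gg\sqrt{NP}$. In particular, not even two Gaussian patterns are stored without a macroscopic error.

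## I. Introduction

The Hopfield model [1] stores $P$ patterns $\xi^\mu$ in a network of $N$ neurons $s_i=\pm1$ through

$$H(s)=-\frac12\sum_{i\ne j}J_{ij}s_is_j,\qquad J_{ij}=\frac1N\sum_{\mu=1}^P\xi_i^\mu\xi_j^\mu .$$

According to replica theory, binary patterns are retrieved up to a load $\alpha=P/N\simeq0.138$, and Gaussian patterns at no positive load [2,3]. The mixed model interpolates between the two. All entries are independent, uniform on $\pm1$ for $i\le K=(1-p)N$ and standard Gaussian for $i>K$.

Leuzzi, Patti and Ricci-Tersenghi [4] derived the replica symmetric (RS) capacity $\alpha_c(p)=0.1379(1-p)^2$ at zero temperature. Their simulations suggested that retrieval stays robust as $p\to1$, and they proposed the sub-extensive retrieval phase as an open problem.

Here we treat that problem rigorously. Except in Theorem 5, we assume

$$P\to\infty,\qquad \alpha\to0,\qquad \frac{PN}{K^2}=\frac{\alpha}{(1-p)^2}\to\gamma\in(0,\infty].\tag{1}$$

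The rates are arbitrary. Thus (1) covers the limit $N\to\infty$ followed by $p\to1$, as well as very slowly growing $P$. Purely Gaussian patterns have $\gamma=\infty$.

For binary patterns, retrieval at small positive load is classical [5–7]. The limiting free energy was obtained recently [8], and the spinodal has been evaluated numerically from the Parisi formula [9]. For Gaussian patterns, the equilibrium states at $P=2$ are described in [10], and the free energy at $\alpha>0$ in [11], where equilibrium retrieval is also excluded by symmetry. The formulas of [8,11] give the free energy to order $N$, whereas under (1) retrieval is decided at order $\sqrt{NP}$. We know of no earlier rigorous sharp capacity, static or dynamic, for the mixed model.

The paper is organized as follows. In Sec. II we give the free energy as a function of the overlap and deduce the exact spinodal for all $0\le T<1$. The exponent in $(1-p)^2$ is confirmed as $p\to1$, but the RS constant at $T=0$ is strictly too small. In Sec. III we turn to the dynamics. We find its exact threshold for $1/5\le T<1$. At small $T>0$ we show that retrieval persists, on the time scale $\sqrt{N/P}$, beyond the RS capacity. We also determine when zero temperature descent preserves a pattern. The proofs are in the appendices.

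Our starting point is that the Gaussian entries create a spherical spin glass in the space of overlaps. The closest earlier use of this mechanism that we know is by Montanari and Zhou [12], for single-index models in an iterated limit. We prove the version we need by Lindeberg's method, as used in [13]. We also rely on the ground state formula of Chen and Sen [14] and on the state evolution of El Alaoui, Montanari and Sellke [15]. Our representation of the dynamics is inspired by the tree expansions of [16].

## II. The mixed Hopfield model at equilibrium

### A. Free energy at fixed overlap

Write $\xi_i=(\xi_i^\mu)_\mu\in\mathbb R^P$. Let $m(s)=N^{-1}\sum_i\xi_is_i$ be the vector of overlaps, and let $e$ be the first basis vector. Throughout, $g$ is a standard Gaussian variable, and "whp" means with probability tending to one.

Fix $0\le T<1$. Put $f(x)=T\ln2\cosh(x/T)$, with $f(x)=|x|$ at $T=0$. The function

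$$\psi(y)=\mathbb Ef(yg)-y^2/2$$

has a unique maximizer $m_*>0$ on $[0,\infty)$. At $T=0$ it is $m_*=\sqrt{2/\pi}$. At leading order all directions on the sphere $|m|=m_*$ are equivalent. We therefore use the normalized overlap $\rho=m_1/m_*$, and we set $\sigma=\sqrt{1-\rho^2}$.

Let $F(x)=f(m_*x)/m_*$ and $\phi(x)=F'(x)=\tanh(m_*x/T)$, with $\phi=\operatorname{sgn}$ at $T=0$. The signal of the binary entries and the noise kernel of the Gaussian entries are

$$S(\rho)=\mathbb EF(\rho+\sigma g)-\mathbb EF(g),\qquad \kappa(q)=\mathbb E\,\phi(g)\phi(g_q),$$

where $g,g_q$ are standard Gaussians with correlation $q$. Define

$$\chi(\rho)^2=\max_{\rho^2\le q\le1}\frac{q-\rho^2}{\kappa(q)},\qquad G(\rho)=\int_\rho^1\frac{x\,dx}{\chi(x)},\qquad \Phi_\gamma=\gamma^{-1/2}S+G,\tag{2}$$

and call $Q=Q(\rho)$ the maximizer in $\chi$.

The configurations aligned with the first pattern only are

$$\mathcal S(I,\eta)=\{s:\ m_1/m_*\in I,\ \max_{\mu\ge2}|m_\mu|\le\eta\}.$$

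The free energy per spin of a set $\mathcal S$ is $f_N(\mathcal S)=-\frac TN\ln\sum_{s\in\mathcal S}e^{-H(s)/T}$. At $T=0$ it is $\min_{\mathcal S}H/N$.

**Theorem 1.** *Assume (1) and $0\le T<1$. Let $I=[\rho_-,\rho_+]$ with $0<\rho_-<\rho_+<1$. For every sufficiently small $\eta>0$, in probability,*

$$\frac{f_N(\mathcal S(I,\eta))+\psi(m_*)}{\sqrt\alpha}\longrightarrow-m_*\max_I\Phi_\gamma .$$

### B. The spinodal line

As in [2,4], a retrieval state is a local minimum of the free energy at nonzero overlap. This means a local maximum of $\Phi_\gamma$ in $(0,1)$. Set

$$\Lambda(\rho)=\frac{S'(\rho)\chi(\rho)}{\rho},\qquad \gamma_c(T)=\max_{0<\rho<1}\Lambda(\rho)^2 .$$

We write $\partial\mathcal S$ for the configurations of $\mathcal S$ that can leave it by one spin flip. In the Glauber dynamics each spin is resampled at rate one from its conditional Gibbs law, so time is measured in sweeps.

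**Theorem 2.** *Assume (1) and $0\le T<1$.*

*(a) If $\gamma<\gamma_c(T)$, a retrieval state exists, and every retrieval state has $\rho>0.8$. There are $I\subset(0.8,1)$ and $\eta,c>0$ such that $\mathcal S=\mathcal S(I,\eta)$ satisfies, whp,*

$$N\,[f_N(\partial\mathcal S)-f_N(\mathcal S)]\ge c\sqrt{NP}.$$

*If $T>0$, the Glauber dynamics started from the Gibbs measure conditioned on $\mathcal S$ whp stays in $\mathcal S$ for $e^{c'\sqrt{NP}}$ sweeps, for some $c'>0$.*

*(b) If $\gamma>\gamma_c(T)$, then $\Phi_\gamma$ is strictly decreasing on $(0,1)$, and there is no retrieval state.*

Imposing $q=1$ in (2) gives the formal $p\to1$ limit of the RS equations of [4]:

$$\Lambda_{RS}(\rho)=\frac{S'(\rho)\,\sigma}{\rho\sqrt{\kappa(1)}},\qquad\gamma_{RS}(T)=\max_{0<\rho<1}\Lambda_{RS}(\rho)^2 .$$

The choice $q=1$ is optimal exactly when $\rho\ge\rho_{AT}$, where

$$\rho_{AT}^2=1-\kappa(1)/\kappa'(1).$$

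This is the de Almeida–Thouless condition. For $\rho<\rho_{AT}$, the optimal order parameter found in Appendix B breaks replica symmetry continuously on $[Q,1]$.

### C. The model near saturation at $T=0$

At zero temperature $\kappa(q)=\frac2\pi\arcsin q$ and $S'(\rho)=A(\rho/\sigma)$, where

$$A(x)=\operatorname{Erf}(x/\sqrt2)-\sqrt{2/\pi}\,xe^{-x^2/2}=\sqrt{2/\pi}\int_0^xy^2e^{-y^2/2}dy .$$

Hence $\gamma_{RS}(0)=\max_x(A(x)/x)^2\simeq0.1379$, as in [4].

However, $\kappa'(1)=\infty$, so $\rho_{AT}=1$ and $\Lambda>\Lambda_{RS}$ at every overlap. In particular $\gamma_c(0)>\gamma_{RS}(0)$. Writing $Q=\sin\theta$, the maximization in (2) gives $\rho^2=\sin\theta-\theta\cos\theta$ and $\chi^2=\frac\pi2\cos\theta$. Therefore

$$\boxed{\ \gamma_c(0)=\max_{0<\theta<\pi/2}\ \frac{\pi\cos\theta}{2\rho^2}\,A\!\left(\frac{\rho}{\sqrt{1-\rho^2}}\right)^{2},\qquad\rho^2=\sin\theta-\theta\cos\theta .\ }$$

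Numerically $\gamma_c(0)\simeq0.1434$. The maximum is at $\theta\simeq1.449$, where $\rho\simeq0.90$ and $m_1\simeq0.72$. These decimal values are not used in the proofs.

## III. Dynamics

### A. The retrieval curve

A *cue* is an initial configuration such that $|m(s(0))-m_0e|\to0$ in probability, for some $m_0>0$. An example is $\operatorname{sgn}\xi^1$ with each spin flipped independently with any fixed probability below $1/2$.

The overlap is governed by zero temperature equations of Cugliandolo–Kurchan type [17]. With $\lambda=\gamma^{-1/2}S'(\rho)$, they read

$$\begin{aligned}
\dot\rho(\tau)&=-\mu\rho+\lambda+\int_0^\tau\kappa'(C(\tau,a))R(\tau,a)\rho(a)\,da,\\
\partial_\tau R(\tau,\tau')&=-\mu R(\tau,\tau')+\int_{\tau'}^\tau\kappa'(C(\tau,a))R(\tau,a)R(a,\tau')\,da,\\
C(\tau,\tau')&=\rho(\tau)\rho(\tau')+\int_0^\tau\!\!\int_0^{\tau'}R(\tau,a)R(\tau',b)\,\kappa(C(a,b))\,db\,da .
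\end{aligned}\tag{3}$$

Here $\rho(0)=R(\tau,\tau)=1$, and $\mu(\tau)$ enforces $C(\tau,\tau)=1$. We always mean the solution constructed in Appendix D. Define also

$$\Lambda_d(\rho)=\frac{S'(\rho)\,\sigma^2}{\rho\,G(\rho)},\qquad\gamma_d(T)=\max_{2/3\le\rho^2<1}\Lambda_d(\rho)^2 .$$

**Theorem 3.** *Assume (1) and $0<T<1$, and start the Glauber dynamics from a cue. In probability, uniformly for $\tau$ in compact subsets of $(0,\infty)$,*

$$m_1\big(s(m_*\tau\sqrt{N/P})\big)\longrightarrow m_*\rho(\tau).$$

*The curve $\rho$ has the following properties.*

*(a) If $\gamma<\gamma_d(T)$, then $\rho(\tau)>\sqrt{2/3}$ for all $\tau$. Moreover $\gamma_{RS}\le\gamma_d\le\gamma_c$, and $\gamma_d(T)>\gamma_{RS}(T)$ for all small $T$.*

*(b) If $\gamma>\gamma_{RS}(T)$, then $\limsup_{\tau\to\infty}\rho(\tau)\le\rho_{AT}\le\sqrt{1-T}$.*

*(c) If $\gamma=\infty$, and in particular for Gaussian patterns, then $\rho(\tau)<0.76$ for all large $\tau$.*

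Numerically $\gamma_d(0)\simeq0.1396$. Part (c) shows that, at every $0<T<1$, a Gaussian memory falls below the overlap of any retrieval state in a time of order $\sqrt{N/P}$.

### B. The dynamical capacity

**Theorem 4.** *Assume (1) and $1/5\le T<1$. Then $\gamma_{RS}=\gamma_d=\gamma_c$. Start the Glauber dynamics from a cue.*

*(a) Let $\gamma<\gamma_c(T)$ lie outside a finite set that depends on $T$. Let $\rho^\sharp$ be the largest root of $\Lambda^2=\gamma$. For every $\delta>0$ there are $c,C>0$ such that, whp,*

$$|m_1(s(t))-m_*\rho^\sharp|\le\delta\quad\text{for all}\quad C\sqrt{N/P}\le t\le e^{c\sqrt{NP}} .$$

*(b) If $\gamma>\gamma_c(T)$, then for every sufficiently large fixed $C$, whp $m_1(s(C\sqrt{N/P}))<0.79\,m_*$.*

The exceptional values in (a) are the critical values of $\Lambda^2$, and Theorem 3(a) still applies to them. The cue may have an arbitrarily small positive overlap. In this regime, the theorem thus establishes the large basins of attraction observed in [4].

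### C. Zero temperature and few patterns

A configuration is *stable* if no single flip lowers $H$. A *descent* flips spins that lower $H$, in any order, until it reaches a stable configuration. The largest possible overlap with a pattern is $\sqrt{2/\pi}+o(1)$. In the next theorem $P$ may stay bounded.

**Theorem 5.** *Let $2\le P=o(N)$ and $K=o(N)$. The final overlap of a descent from $\operatorname{sgn}\xi^1$ tends to $\sqrt{2/\pi}$ in probability if and only if $K/\sqrt{NP}\to\infty$.*

*If $K/\sqrt{NP}$ is bounded, then for every $\eta>0$ there is $\delta>0$ with the following property. For large $N$, with probability at least $1-\eta$, no stable configuration has $m_1\ge\sqrt{2/\pi}-\delta$.*

## IV. Conclusions

The sub-extensive phase is controlled by the single parameter $PN/K^2$. The $K$ binary entries favor the pattern directions by an energy of order $K$. The Gaussian entries create a random landscape of height $\sqrt{NP}$ on the sphere of overlaps. Storing $P$ analog patterns therefore takes about $\sqrt{NP}$ binary entries each, and Theorem 2 gives the exact constant.

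This also qualifies the picture of the purely Gaussian limit in [4]. Gaussian patterns look well retrieved for $o(\sqrt{N/P})$ sweeps, but the state then drifts a macroscopic distance.

Two questions remain open. We have not located the exact dynamical threshold for $T<1/5$. We also have not shown that the overlap tends to zero above the capacity. The latter is an instance of the debated problem of weak ergodicity breaking in mixed spherical models [18].

## Appendix A: The signal and the kernel

The logistic law is a scale mixture of Gaussians [19]. Hence $\phi(x)=\mathbb E\operatorname{sgn}(x+Vg)$, where $V$ is $T/m_*$ times a fixed positive random variable independent of $g$. Let $V'$ be an independent copy of $V$, and put $B=[(1+V^2)(1+V'^2)]^{-1/2}$. Then

$$\kappa(q)=\tfrac2\pi\,\mathbb E\arcsin(Bq),\qquad S'(\rho)=\mathbb E A(x),\quad x=\frac{\rho}{\sqrt{\sigma^2+V^2}}.\tag{A1}$$

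The second formula follows by differentiating $\mathbb E|\rho+\sqrt{\sigma^2+V^2}\,g|$, which equals $S(\rho)$ up to a constant.

**Lemma 1.**

*(i) We have $\kappa(q)=\sum_{k\ \mathrm{odd}}c_kq^k$ with $c_k>0$. On $(0,1)$ the function $\kappa'^{-1/2}$ is concave, and*

$$\frac{q\kappa'(q)}{\kappa(q)}\le\beta(q):=\frac{q}{\sqrt{1-q^2}\,\arcsin q}.$$

*(ii) The maximizer $Q$ is unique. It equals $1$ if $\rho\ge\rho_{AT}$. Otherwise $Q<1$ and $\chi^2\kappa'(Q)=1$. Moreover*

$$G=\frac{Q-\rho^2}{\chi}+\int_Q^1\sqrt{\kappa'},\qquad \frac{\sigma^2}{\chi}\le G\le\sigma\sqrt{\kappa(1)}.\tag{A2}$$

*Both inequalities are equalities for $\rho\ge\rho_{AT}$. The last one is strict for $\rho<\rho_{AT}$.*

*(iii) We have $\Lambda'>0$ on $(0,0.8]$ and $\Lambda_{RS}'>0$ on $(0,\sqrt{2/3}\,]$.*

*(iv) We have $\kappa(1)=1-T$ and $\rho_{AT}^2\le1-T$. If $T\ge1/5$, then $\rho_{AT}<0.79$.*

*Proof.* (i) The expansion follows from (A1). Up to a constant, $\kappa'^{-1/2}$ is a weighted power mean of order $-2$ of the concave functions $(1-B^2q^2)^{1/4}$. It is therefore concave. The last bound holds for each value of $B$, because $\beta(\sin\theta)=\tan\theta/\theta$ is increasing.

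(ii) The derivative of $(q-\rho^2)/\kappa(q)$ has the sign of $\kappa(q)-(q-\rho^2)\kappa'(q)$. This expression is positive at $q=\rho^2$ and strictly decreasing, which gives the claims on $Q$.

The expression $\sqrt{(Q-\rho^2)\kappa(Q)}+\int_Q^1\sqrt{\kappa'}$ is stationary in $Q$ when $Q<1$. Its derivative in $\rho$ is therefore $-\rho/\chi$, and it vanishes at $\rho=1$. So it equals $G$.

For the inequalities, note that $\chi(x)^2/(1-x^2)$ is nonincreasing in $x$. It is at least $1/\kappa(1)$, with equality exactly for $x\ge\rho_{AT}$. Insert these facts in the definition of $G$.

(iii) Let $\rho^2\le2/3$, so that $x^2\le2$ in (A1). We have $\rho\,\partial_\rho\ln x=1+x^2$ and $xA'/A\ge3e^{-x^2/2}$. Since $(1+x^2)e^{-x^2/2}>1$ for $0<x^2\le2$, it follows that $\rho S''/S'>3$. As $\rho\,\partial_\rho\ln(\sigma/\rho)=-\sigma^{-2}\ge-3$, we get $\Lambda'_{RS}>0$.

By the envelope theorem, $\rho\,\partial_\rho\ln(\chi/\rho)=-Q/(Q-\rho^2)$. Suppose that $\rho\le0.8$ and $Q/(Q-\rho^2)>3$. Then $Q<0.96$, so

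$$\frac{Q}{Q-\rho^2}=\frac{Q\kappa'(Q)}{\kappa(Q)}\le\beta(0.96)<3,$$

a contradiction. Hence $\Lambda'>0$ on $(0,0.8]$.

(iv) The case $T=0$ is immediate. For $T>0$ let $a=m_*/T$. The equation $\psi'(m_*)=0$ reads

$$m_*=\mathbb Eg\phi(g)=a\,\mathbb E\operatorname{sech}^2(ag).$$

Thus $\kappa(1)=1-T$, $m_*^2\le\kappa(1)$ and $m_*\le\sqrt{2/\pi}$. Now $\kappa'(1)=a^2\mathbb E\operatorname{sech}^4(ag)$. This is at most $a^2T\le\kappa(1)/T$. Since $\int\operatorname{sech}^4=4/3$, it is also at most $4/(3\pi T)$. So

$$\kappa(1)/\kappa'(1)\ge\max\{T,\ 3\pi T(1-T)/4\},$$

which exceeds $0.376$ for $T\ge1/5$. ∎

By (ii), $\Lambda_{RS}\le\Lambda_d\le\Lambda$. Together with (iii), this gives $\gamma_{RS}\le\gamma_d\le\gamma_c$.

If $T\ge1/5$, the maximum of $\Lambda$ lies above $0.8>\rho_{AT}$, where the three functions agree. So the three thresholds coincide.

Finally, (A1) shows that $G$ and $S'$ are at most their values at $T=0$, and that $S'$ converges to that value as $T\to0$. Therefore $\gamma_{RS}(T)\le\gamma_{RS}(0)/(1-T)$, while $\liminf_{T\to0}\gamma_d(T)\ge\gamma_d(0)>\gamma_{RS}(0)$. This proves all the comparisons between thresholds in Theorems 3 and 4.

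## Appendix B: The random landscape on the sphere

Let $\omega(\delta)=\delta\ln(30/\delta)$, and let $\|\cdot\|_{\psi_1}$ be the subexponential norm. Constants may depend on $T$ and $\gamma$. We use freely the standard bound $O(\sqrt n+\sqrt P)$ on the norm of an $n\times P$ pattern matrix.

**Lemma 2.** *Let $Y_1,\dots,Y_n$ be i.i.d. centered continuous random functions on a convex subset of the ball of radius $5$ in $\mathbb R^{2P}$. Suppose $\|Y(z)-Y(z')\|_{\psi_1}\le C_0|z-z'|$. For $L\ge1$, with probability at least $1-e^{-LP}$,*

$$\Big|\sum_i[Y_i(z)-Y_i(z')]\Big|\le CL(\sqrt{nP}+P)\,\omega(|z-z'|)\quad\text{for all }z,z'.$$

*Proof.* Take nets of mesh $2^{-j}$, with at most $e^{CP(j+1)}$ points. Consider the pairs of points of the $j$th and $(j+1)$th nets at distance $O(2^{-j})$. Bernstein's inequality and a union bound control all their increments by $CL2^{-j}(j+1)(\sqrt{nP}+P)$. Sum over the scales below $|z-z'|$. ∎

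Let $g_1,\dots,g_N$ be independent standard Gaussian vectors with $g_i=\xi_i$ for $i>K$. Let $\varepsilon$ be uniform on $\{\pm1\}^P$. Define

$$\Psi(z)=-\frac{|z|^2}2+\frac1N\sum_if(\xi_i\cdot z),$$

$$X(u)=\frac1{\sqrt{NP}}\sum_{i\le N}[F(g_i\cdot u)-\mathbb EF(g_i\cdot u)],\qquad\Sigma(u)=\mathbb EF(\varepsilon\cdot u)-\mathbb EF(g_1\cdot u),$$

and put $\Theta=X+\gamma^{-1/2}\Sigma$.

By Lemma 2, the first $K$ sites contribute fluctuations $O((\sqrt{KP}+P)/N)=o(\sqrt\alpha)$ to $\Psi$. So whp, uniformly on $|z|\le3$,

$$\Psi(z)=\psi(|z|)+m_*\sqrt\alpha\,[\Theta(z/m_*)+o(1)].\tag{B1}$$

Moreover $\Theta$ is bounded there and has modulus of continuity $C\omega$.

If $T>0$, we may also apply Lemma 2 to $(z,x)\mapsto f'(\xi_i\cdot z)\,\xi_i\cdot x$. This shows that (B1) and these bounds hold for the gradients too. Finally, whp $|m(s)|\le2$ for all $s$, and one flip moves $m$ by $O(N^{-1/2})$.

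For a unit vector $u$ with $u_1=\rho$, the Berry–Esseen bound for Lipschitz test functions [20] gives

$$|\Sigma(u)-S(\rho)|\le C\sigma^{-2}\sum_{\mu\ge2}|u_\mu|^3 .\tag{B2}$$

Call $u$ *delocalized* if $\max_{\mu\ge2}|u_\mu|=o(1)$. The law of $X$ is invariant under the rotations that fix $e$. Suppose that whp there exist finitely many unit vectors with some property that is preserved when they are rotated together with $X$. Applying an independent uniform rotation shows that they may whp be chosen delocalized.

**Lemma 3.** *Let $\mathcal A,\mathcal B$ be sets with at most $e^{C_0P}$ elements. Let $Y_1,\dots,Y_N$ be i.i.d. centered arrays on $\mathcal A\times\mathcal B$ whose entries have $\psi_1$ norm at most $C_0$. Let $Z$ be the centered Gaussian array with covariance $\operatorname{Cov}(Y)/P$. For a deterministic array $c$, put $M(x)=\max_a\min_b\,(c+x)(a,b)$. If $\alpha\to0$ and $h$ has three bounded derivatives, then*

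$$\mathbb E\,h\Big(M\big((NP)^{-1/2}\textstyle\sum_iY_i\big)\Big)-\mathbb E\,h(M(Z))\to0 .$$

*Proof.* Fix $L\ge1$, let $\ell=LP$, and replace $M$ by

$$M_L(x)=\ell^{-1}\ln\sum_a\Big[\sum_be^{-\ell(c+x)(a,b)}\Big]^{-1}.$$

The error is at most $C_0/L$. The two sums define probability weights $\pi(a)\pi(b|a)$. Write $\langle\cdot\rangle_\theta$ for the average with these weights at the point $x+\theta Y$. Direct differentiation gives

$$|\partial_\theta^3\,h(M_L(x+\theta Y))|\le C\ell^2\langle|Y|^3\rangle_\theta .$$

Put $y=\ell\theta Y$ and $n_a=\sum_b\pi_0(b|a)e^{-y(a,b)}$. The density of the weights at $\theta$ with respect to those at $0$ is

$$\frac{e^{-y(a,b)}\,n_a^{-2}}{\sum_{a'}\pi_0(a')n_{a'}^{-1}}\le e^{-y(a,b)}\Big(\sum_{b'}\pi_0(b'|a)e^{y(a,b')}\Big)^2\sum_{a'}\pi_0(a')n_{a'},$$

by Jensen's inequality. Let $x$ be independent of $Y$ and $|\theta|\le(NP)^{-1/2}$, so that $\ell|\theta|\le L\sqrt\alpha\to0$. Hölder's inequality then gives $\mathbb E\langle|Y|^3\rangle_\theta\le C$. The same holds for a Gaussian array with the covariance of $Y$.

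Now replace the $Y_i$ by such Gaussian arrays, one at a time. The Taylor terms of order at most two have equal expectations. The total error is at most $CN\ell^2(NP)^{-3/2}=CL^2\sqrt\alpha$. Let $N\to\infty$ and then $L\to\infty$. ∎

On the unit sphere, $X$ has covariance $\zeta(u\cdot u')/P$, where $\zeta(q)=\int_0^q\kappa$. Let $\kappa_k$ be the power series of $\kappa$ truncated at degree $k$. Let $Z_k$ be the Gaussian polynomial field with the corresponding covariance.

We use Theorem 1 of [14] in the following form. Consider a spherical model with polynomial mixture $\xi$, of lowest degree at least two, in a field $h$. Its ground state per spin converges to

$$\inf_w\ \frac12\Big[h^2w(0)+\int_0^1(\xi''w+1/w)\Big],$$

where $w$ ranges over positive, nonincreasing, concave functions on $[0,1]$.

**Lemma 4.** *For $0<\rho<1$, we have $\max_{|u|=1,\,u_1=\rho}X(u)\to G(\rho)$ in probability. Moreover, for each fixed $d$, whp*

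$$X(u)\le G(|u_J|)+o(1)$$

*for all unit vectors $u$ and all sets $J$ of at most $d$ coordinates. Here $u_J$ is the restriction of $u$ to $J$.*

*Proof.* On the band $u=\rho e+\sigma v$, the field $Z_k$ is a mixed spherical model in $v$. Its constant term is $O(P^{-1/2})$. Its linear term is an independent field whose strength tends to $\sigma\sqrt{\kappa_k(\rho^2)}$. Change variables to $q=\rho^2+\sigma^2\,v\cdot v'$ and multiply $w$ by $\sigma^2$. The limiting maximum becomes $\inf_w\mathcal P_k(w)$, where $\mathcal P_k$ is the following functional with $\kappa_k$ in place of $\kappa$:

$$\mathcal P(w)=\frac12\Big[\kappa(\rho^2)w(\rho^2)+\int_{\rho^2}^1(\kappa'w+1/w)\Big].$$

The function

$$w_*=\min\{\chi,\ \kappa'^{-1/2}\}$$

is nonincreasing and concave by Lemma 1(i). By (A2), $\mathcal P(w_*)=G$. Since $\mathcal P_k\le\mathcal P$, we get $\inf\mathcal P_k\le G$. At $T=0$ we add a small constant to $w_*$ here.

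For the lower bound, let $w$ be any admissible function. On $[Q,1]$ use $\kappa'w+1/w\ge2\sqrt{\kappa'}$. On $[\rho^2,Q]$ use $1/w\ge2/\chi-w/\chi^2$. The function $D(q)=\kappa(q)-(q-\rho^2)/\chi^2$ is nonnegative and vanishes at $Q$. Integration by parts gives

$$\mathcal P(w)\ge G-\frac12\int_{\rho^2}^QDw'\ge G .$$

The same argument gives $\inf\mathcal P_k\ge G_k$, where $G_k$ is defined by (2) with $\kappa_k$. By monotone convergence, $G_k\uparrow G$.

Take a $\delta$-net of the band. Restricting to it changes the maxima of $X$ and $Z_k$ by $O(\omega(\delta))$, uniformly in $k$. This follows from Lemma 2 and from Dudley's bound. On the net, the Gaussian terms of degree above $k$ contribute at most $C_\delta\sqrt{\kappa(1)-\kappa_k(1)}$. Apply Lemma 3, and let $k\to\infty$ and then $\delta\to0$. This proves the first claim.

The maximum over a band is a $P^{-1/2}$-Lipschitz function of $(g_i)$. So it exceeds $G(\rho)+\delta$ with probability at most $e^{-c_\delta P}$. The same holds for a band around any other unit axis. Take a union bound over a finite grid of latitudes and a $\delta$-net of the $d$-sparse unit axes, which has $O(P^d)$ points. Since $u\cdot u_J/|u_J|=|u_J|$, continuity gives the second claim. ∎

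## Appendix C: Proofs of Theorems 1 and 2

Put $\mathcal F(\mathcal S)=\frac TN\ln\sum_{s\in\mathcal S}e^{N|m|^2/2T}$. Then $f_N=-\mathcal F$, up to a constant of order $\alpha$ that does not depend on $\mathcal S$. We have the identity

$$e^{N\Psi(z)/T}=\sum_s e^{N(|m(s)|^2-|z-m(s)|^2)/2T}.\tag{C1}$$

At $T=0$, sums of exponentials are read as maxima. Summing (C1) over a $\sqrt\alpha$-net gives

$$\mathcal F(\mathcal S)\le\sup\{\Psi(z):\operatorname{dist}(z,m(\mathcal S))\le\sqrt\alpha\}+O(\alpha\ln(1/\alpha)).\tag{C2}$$

*Upper bound.* Take $z$ as in (C2), with $\mathcal S=\mathcal S(I,\eta)$, and fix a small $\delta>0$. By (B1), we may assume $||z|-m_*|\le\delta$. Let $u=z/|z|$ and $\rho=u_1$. Then $\rho$ is within $O(\delta)$ of $I$.

Let $b^2$ be the sum of $u_\mu^2$ over those $\mu\ge2$ with $|u_\mu|>\delta$. There are at most $\delta^{-2}$ such coordinates. Since $\chi\le c_1^{-1/2}$, Lemma 4 gives

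$$X(u)\le G\big(\sqrt{\rho^2+b^2}\big)+o(1)\le G(\rho)-cb^2+o(1).$$

By (B2), $\Sigma(u)\le S(\rho)+C(\delta+\eta b^2)$. Hence, for small $\eta$,

$$\Psi(z)\le\psi(m_*)+m_*\sqrt\alpha\,\big[\Phi_\gamma(\rho)-cb^2/2+O(\omega(\delta))+o(1)\big].\tag{C3}$$

Letting $\delta\to0$ gives the required upper bound on $\mathcal F$.

*Lower bound.* Take $\rho$ in the interior of $I$. By Lemma 4 and (B2), whp there is a delocalized $u$ with $u_1=\rho$ and $\Theta(u)=\Phi_\gamma(\rho)+o(1)$. Use (C1) at $z=m_*u$.

By (C2), the configurations with $|m-z|>\delta$ contribute at most $e^{N[\psi(m_*)-\delta^2/2+o(1)]/T}$, which is negligible. For small $\delta$, all the others lie in $\mathcal S(I,\eta)$. So $\mathcal F(\mathcal S(I,\eta))\ge\Psi(z)-O(1/N)$. This proves Theorem 1. ∎

*Proof of Theorem 2.* We have

$$\Phi_\gamma'=\frac{\rho}{\chi}\Big(\frac{\Lambda}{\sqrt\gamma}-1\Big),$$

and $\Lambda$ vanishes at both ends of $(0,1)$. This gives (b). For $\gamma<\gamma_c$, it gives an interval $I\subset(0.8,1)$ with $\max_I\Phi_\gamma>\Phi_\gamma(\rho_\pm)$. Lemma 1(iii) excludes local maxima in $(0,0.8]$.

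A configuration of $\partial\mathcal S$ either has $m_1/m_*=\rho_\pm+o(1)$, or has $|m_\mu|\ge\eta/2$ for some $\mu\ge2$. In the second case $b\ge\eta/4$ in (C3). In both cases we obtain, for some $c>0$,

$$\mathcal F(\partial\mathcal S)\le\psi(m_*)+m_*\sqrt\alpha\,\big[\max_I\Phi_\gamma-c\big].\tag{C4}$$

With Theorem 1, this is the stated barrier.

For $T>0$, the Gibbs weights are stationary and the total jump rate is at most $N$. Counting the jumps out of $\mathcal S$ gives

$$\sum_{s\in\mathcal S}e^{N|m(s)|^2/2T}\,\mathbb P_s(\text{exit from }\mathcal S\text{ by time }t)\le Nt\,e^{N\mathcal F(\partial\mathcal S)/T}.\tag{C5}$$

Since $\ln N=o(\sqrt{NP})$, the bound on the lifetime follows. ∎

## Appendix D: The limiting flow

In this appendix and the next, $T>0$.

### 1. Construction

Let $\mathcal T$ be the set of finite ordered trees generated from a single leaf $e$ by forming $[t_1,\dots,t_k]$ with $k$ odd. For $U$ in the unit ball of $\ell^2(\mathcal T)$, define

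$$\Gamma(U)_e=0,\qquad\Gamma(U)_{[t_1,\dots,t_k]}=\sqrt{c_k}\,U_{t_1}\cdots U_{t_k},\qquad\mathcal E(U)=\langle U,\Gamma(U)\rangle .$$

Then

$$\langle\Gamma(U),\Gamma(U')\rangle=\kappa(\langle U,U'\rangle),\qquad D\Gamma(U)^*\Gamma(U')=\kappa'(\langle U,U'\rangle)U',\qquad D\Gamma(U)^*e=0.\tag{D1}$$

All the derivatives $\kappa^{(j)}(1)=\mathbb E\phi^{(j)}(g)^2$ are finite, so $\Gamma$ has bounded derivatives. Also

$$S'(\rho)=\mathbb E\phi(\rho+\sigma g)-\rho\,\mathbb E\phi'(\rho+\sigma g)$$

is Lipschitz on $[-1,1]$. Put $\rho=U_e$ and $\lambda=\gamma^{-1/2}S'(\rho)$. Consider the flow on the unit sphere

$$\dot U=v(U):=\Gamma(U)+D\Gamma(U)^*U+\lambda e-\mu U,\qquad U(0)=e,$$

where $\mu$ makes $v\perp U$. It is the gradient ascent of $\mathcal E+\gamma^{-1/2}S(\rho)$.

The field $v$ is Lipschitz. So the solution is global, and it is the limit as $h\to0$ of the scheme

$$\nu_jU_{j+1}=U_j+h\,v(U_j),\qquad \nu_j^2=1+h^2|v(U_j)|^2.\tag{D2}$$

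For small $h$ this scheme preserves nonnegative coordinates. Hence $U(\tau)\ge0$. In particular $\mathcal E\ge0$ and

$$C(\tau,a):=\langle U(\tau),U(a)\rangle\ge\rho(\tau)\rho(a)\ge0 .$$

Given these $C$ and $\mu$, the second equation of (3) has a positive solution $R$. Indeed, after the factor $\exp(-\int_{\tau'}^\tau\mu)$ is removed, the Picard iterates increase from $1$. They are bounded by the solution with $\kappa'(C)$ replaced by $\kappa'(1)$, which is $\sum_n\kappa'(1)^n(\tau-\tau')^{2n}/(n!(n+1)!)$.

Let $y=U-\rho e$. We claim that

$$y(\tau)=\int_0^\tau R(\tau,a)\,\Gamma(U(a))\,da.\tag{D3}$$

Let $\Delta$ be the difference of the two sides, and let $\Pi$ be the projection orthogonal to $e$. By (D1),

$$\dot\Delta=-\mu\Delta+\Pi D\Gamma^*\Delta+\int_0^\tau\kappa'(C)R\,\Delta(a)\,da,\qquad\Delta(0)=0 .$$

Gronwall's lemma gives $\Delta=0$.

The remaining equations of (3) follow from (D1) and (D3). So do $\mathcal E=\int\kappa(C)R$ and $\mu=\lambda\rho+\mathcal E+\int C\kappa'(C)R$. Substituting for $\mu$ yields the key identity

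$$\dot\rho=\lambda\sigma^2-\rho\,\mathcal E+\int_0^\tau\kappa'(C(\tau,a))\,R(\tau,a)\,\big[\rho(a)-\rho(\tau)C(\tau,a)\big]\,da.\tag{D4}$$

### 2. Proof of Theorem 3(a)

We first show that $\mathcal E(U)\le G(\rho)$. Let $q_\ell$ be the squared norm of $U$ on trees of depth at most $\ell$. Thus $q_0=\rho^2$ and $q_\ell\uparrow1$. Set $q_{-1}=0$.

On trees of depth exactly $\ell+1$, the squared norms of $U$ and $\Gamma(U)$ are $q_{\ell+1}-q_\ell$ and $\kappa(q_\ell)-\kappa(q_{\ell-1})$. Since $w_*$ is nonincreasing,

$$\mathcal E\le\frac12\sum_{\ell\ge0}\Big[\frac{q_{\ell+1}-q_\ell}{w_*(q_\ell)}+w_*(q_\ell)\big(\kappa(q_\ell)-\kappa(q_{\ell-1})\big)\Big]\le\mathcal P(w_*)=G(\rho).$$

Now let $\rho_0\in(0,1)$ satisfy $\Lambda_d(\rho_0)^2>\gamma$. Suppose that $\rho$ first reaches $\rho_0$ at time $\tau$. All earlier overlaps are larger and $C\le1$, so the integral in (D4) is nonnegative. Hence

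$$\dot\rho(\tau)\ge\lambda\sigma^2-\rho_0G(\rho_0)>0,$$

which is impossible at a first hitting time from above. So $\rho$ stays above every such $\rho_0$. ∎

### 3. Proof of Theorem 3(b)

We show that every limit point $\bar\rho>\rho_{AT}$ of $\rho(\tau)$ satisfies $\Lambda_{RS}(\bar\rho)^2=\gamma$, and that $\mathcal E\to G(\bar\rho)$ along the corresponding times. This is a dynamical counterpart of the triviality of the landscape in a strong field [21].

Since $\int_0^\infty|v|^2<\infty$ and $v$ is Lipschitz in time, $v\to0$. This rules out $\bar\rho=1$, because $v(e)=\Gamma(e)\ne0$.

Put $x=\Gamma-\mathcal Ey/\sigma^2$, which is orthogonal to $e$ and to $U$. By (D1), the vector $D\Gamma x$ is orthogonal to $e$ and to $\Gamma$, and its norm is $\sqrt{\kappa'(1)}\,|x|$. Moreover

$$|x|^2=\kappa(1)-\mathcal E^2/\sigma^2,\qquad|y-\mathcal E\Gamma/\kappa(1)|^2=\sigma^2|x|^2/\kappa(1).$$

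Therefore

$$\langle x,v\rangle=|x|^2+\langle D\Gamma x,\ y-\mathcal E\Gamma/\kappa(1)\rangle\ge|x|^2\Big(1-\sigma\sqrt{\kappa'(1)/\kappa(1)}\Big).$$

The last factor is positive for $\rho>\rho_{AT}$, so $x\to0$. This gives $\mathcal E-\sigma\sqrt{\kappa(1)}\to0$ and $y-\chi\Gamma\to0$, where $\chi=\sigma/\sqrt{\kappa(1)}$. By (D1), it follows that

$$v=(\lambda-\rho/\chi)(e-\rho U)+o(1).$$

Hence $\lambda=\rho/\chi$ in the limit, which is the equation $\Lambda_{RS}^2=\gamma$. For $\gamma>\gamma_{RS}$ it has no solution. ∎

### 4. Proof of Theorem 3(c)

Write $\rho=\rho(\tau)>0$ and $C=C(\tau,a)$. We claim that

$$\kappa'(C)\,[\rho(a)-\rho C]\le\kappa(C)\,\sigma/\arcsin\rho .$$

If $C\ge\rho$, use

$$\rho(a)-\rho C=\langle U(a)-CU(\tau),\ e-\rho U(\tau)\rangle\le\sigma\sqrt{1-C^2}$$

together with Lemma 1(i). If $C\le\rho$, use $\rho(a)\le C/\rho$. The bracket is then at most $C\sigma^2/\rho$, and $C\kappa'(C)\le\beta(\rho)\kappa(C)$. This proves the claim.

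With $\lambda=0$, (D4) now gives

$$\dot\rho\le-\Big(\rho-\frac{\sigma}{\arcsin\rho}\Big)\mathcal E .$$

The bracket is bounded below by a positive constant on $[0.76,1]$. The energy $\mathcal E$ is increasing, and it is positive for $\tau>0$. So $\rho$ falls below $0.76$ in finite time and never returns. ∎

## Appendix E: The Glauber dynamics

### 1. Reduction to a flow on the sphere

The local field is $h_i=\xi_i\cdot m-s_i|\xi_i|^2/N$. Whp $\sum_i|\xi_i|^4=O(NP^2)$, so the last term changes the drift of $m$ by $O(\alpha)$. Thus

$$dm=[\nabla\Psi(m)+O(\alpha)]\,dt+dM,$$

where $M$ is a martingale. Its quadratic variation grows at rate at most $4N^{-2}\sum_i|\xi_i|^2=O(\alpha)$.

Stop the process if $|m|<\min(m_0,m_*)/2$. Apply Itô's formula to $|m|$ and to $u=m/|m|$. On times $O(\alpha^{-1/2})$, the martingale terms are $O(\alpha^{1/4})$ by Doob's inequality, and the second order terms are $O(\alpha^{1/2})$.

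By (B1), the drift of $|m|$ is $\psi'(|m|)+O(\sqrt\alpha)$. The function $\psi'$ is strictly concave on $[0,\infty)$, with zeros at $0$ and $m_*$. So whp the process is not stopped, and $||m|-m_*|\le\delta$ after a time that depends only on $\delta$ and $m_0$.

The gradient of $\psi(|z|)$ is radial and does not move $u$. In the time $\tau=t\sqrt\alpha/m_*$ we therefore get

$$u(\tau)=e+\int_0^\tau\nabla_S\Theta(u(a))\,da+o(1),\tag{E1}$$

where $\nabla_S$ is the spherical gradient.

### 2. An approximate orbit

Fix $h$ and $n$, and let $\rho_j,\lambda_j,\nu_j$ be the coefficients of the scheme (D2). With $u_0=e$, define

$$\mathcal D(X)=\min_{u_1,\dots,u_n}\max_{j<n}\Big\{|u_{j+1}\cdot e-\rho_{j+1}|+\Big|\nabla_SX(u_j)+\lambda_j(e-\rho_ju_j)-\frac{\nu_ju_{j+1}-u_j}{h}\Big|\Big\},$$

where the minimum is over unit vectors. We show that $\mathcal D(X)\to0$ in probability.

First consider $Z_k$, with $\kappa_k$ in place of $\kappa$ in the scheme. By induction and (D1), there are numbers $R_{jl}$ such that

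$$U_j=\rho_je+\sum_{l<j}R_{jl}\Gamma(U_l),\qquad\nabla\mathcal E(U_j)=\Gamma(U_j)+\sum_{l<j}R_{jl}\,\kappa_k'(\langle U_j,U_l\rangle)\,U_l .$$

Define vectors of $\mathbb R^P$ by the same relations:

$$u_j=\rho_je+\sum_{l<j}R_{jl}W_l,\qquad W_j=\nabla Z_k(u_j)-\sum_{l<j}R_{jl}\,\kappa_k'(\langle U_j,U_l\rangle)\,u_l .$$

After rotating $e$ to the constant vector, this is the message passing iteration (3.2) of [15] with linear update functions. Proposition 3.1 of [15] states in this case that, in probability,

$$W_j\cdot e\to0,\qquad W_j\cdot W_l\to\kappa_k(\langle U_j,U_l\rangle).$$

So the Gram matrix of $(e,W_0,W_1,\dots)$ converges to that of $(e,\Gamma(U_0),\Gamma(U_1),\dots)$. Hence $|u_j|\to1$ and $u_j\cdot e\to\rho_j$, and the relations (D2) carry over with error $o(1)$.

Next let $k\to\infty$. The coefficients of the scheme converge. The $c_k$ decay faster than any power of $k$. The component of degree $k+1$ of the Gaussian field has expected $C^2$ norm at most $\sqrt{c_k}$ times a power of $k$, uniformly in $P$. This follows from Dudley's bound and Bernstein's inequality for polynomials. So $Z_k$ converges in $C^2$, uniformly in $P$, to a Gaussian field $Z$ with the covariance of $X$. Thus $\mathcal D(Z)\to0$.

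Finally, restrict the $u_j$ to $\delta$-nets, and write the norm in $\mathcal D$ as a maximum over a $\delta$-net of unit vectors $x$. This costs $O(\omega(\delta))$ for both fields. The result is a min–max of the centered arrays $\phi(g_i\cdot u_j)\,g_i\cdot(x-(x\cdot u_j)u_j)$. Their normalized sum has the covariance of $x\cdot\nabla_SZ(u_j)$. Lemma 3, with signs reversed, gives $\mathcal D(X)\to0$.

### 3. Convergence in Theorem 3

Choose delocalized vectors $u_j$ for which the expression in $\mathcal D(X)$ is $o(1)$. For a delocalized $u$ and $\mu\ge2$, Taylor's formula gives

$$\mathbb E\,\varepsilon_\mu\phi(\varepsilon\cdot u)=u_\mu\mathbb E\phi'(\varepsilon\cdot u)+O(u_\mu^2).$$

With the central limit theorem, this yields $\nabla_S\Sigma(u)=S'(u_1)(e-u_1u)+o(1)$. Therefore

$$\nu_ju_{j+1}=u_j+h\nabla_S\Theta(u_j)+o(1).\tag{E2}$$

So the step function $u_{\lfloor\tau/h\rfloor}$ solves (E1) with error $O(h)+o(1)$. Its distance $d(\tau)$ from $u(\tau)$ satisfies

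$$d(\tau)\le O(h)+o(1)+C\int_0^\tau\omega(d(a))\,da .$$

Since $\int_0d\delta/\omega(\delta)=\infty$, Osgood's lemma shows that $d\to0$ when $N\to\infty$ and then $h\to0$. Thus $u_1(\tau)\to\rho(\tau)$, and $u(\tau)$ is delocalized. This completes the proof of Theorem 3. ∎

Taking norms in (E2) gives $|\nabla_S\Theta(u_j)|=|v(U_j)|+o(1)$. Sum the increments of $\Theta$ along the orbit, and use $X(e)\to0$. We obtain

$$\Theta(u(\tau))\to\gamma^{-1/2}S(1)+\int_0^\tau|v|^2=\mathcal E(U(\tau))+\gamma^{-1/2}S(\rho(\tau)).\tag{E3}$$

### 4. Proof of Theorem 4

Part (b) follows from Theorem 3(b) and Lemma 1(iv).

For (a), note that $\Lambda=\Lambda_d=\Lambda_{RS}$ on $[0.8,1)$. This function is analytic there, with positive derivative at $0.8$ and negative derivative near $1$. So it has finitely many critical values. We assume that $\sqrt\gamma$ is not one of them.

Then $\rho^\sharp$ is a strict local maximum of $\Phi_\gamma$, and $\Lambda^2>\gamma$ just to its left. Appendix D.2 gives $\rho(\tau)\ge\rho^\sharp$. Appendix D.3 then gives $\rho(\tau)\to\rho^\sharp$ and $\mathcal E\to G(\rho^\sharp)$.

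Take a short interval $I$ around $\rho^\sharp$ and a small $\eta$, so that (C4) holds for $\mathcal S=\mathcal S(I,\eta)$. Put $t_0=m_*\tau/\sqrt\alpha$ with $\tau$ large, and let $z=m(s(t_0))$. Whp $z$ satisfies the constraints defining $\mathcal S$ with a positive margin. By (B1) and (E3), whp also

$$\Psi(z)\ge\mathcal F(\partial\mathcal S)+c\sqrt\alpha.\tag{E4}$$

We now show that, shortly after $t_0$, the dynamics is close enough to equilibrium for (C5) to apply.

Let $L=\ln(1/\alpha)$. On a window of length $O(L)$ around $t_0$, the martingales above oscillate by $O(\sqrt{\alpha L})$. Since $\psi''(m_*)<0$, the radial equation gives $||m|-m_*|\le\alpha^{1/3}$ on $[t_0,t_0+L]$, whp. Hence, on this interval,

$$|m-z|\le CL\alpha^{1/3}.\tag{E5}$$

In particular the process stays in $\mathcal S$ during it.

Condition on the patterns and on the past up to $t_0$. Define two processes, both of which follow the Glauber dynamics after $t_0+L$:

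- The *reference process* updates the spins during $[t_0,t_0+L]$ in the frozen fields $\xi_i\cdot z$.
- The *modified process* uses the true fields until (E5) first fails, and the frozen fields from then until $t_0+L$.

The modified process whp coincides with the true one. Each of its updates contributes relative entropy at most $(h_i-\xi_i\cdot z)^2/2T^2$. So its relative entropy with respect to the reference process is

$$O(NL^3\alpha^{2/3})=o(\sqrt{NP}).$$

Let $\pi_z$ be the product measure in the frozen fields. By (C1),

$$\pi_z(s)\le e^{N[|m(s)|^2/2-\Psi(z)]/T}.$$

Let $D$ be the set of sites not updated in $[t_0,t_0+L]$. Each site belongs to $D$ with probability $\alpha$. Given $D$, the reference law at time $t_0+L$ is at most $e^{Y}\pi_z$, where

$$Y=\sum_{i\in D}\ln\big(1+e^{2|\xi_i\cdot z|/T}\big).$$

Since $\mathbb EY=O(N\alpha)$, whp $Y\le N\alpha^{2/3}$.

Consider the event that $Y\le N\alpha^{2/3}$, that $s(t_0+L)\in\mathcal S$, and that the process leaves $\mathcal S$ within a further time $e^{c'\sqrt{NP}}$. By (C5) and (E4), its reference probability is at most $e^{-c'\sqrt{NP}}$ if $c'$ is small.

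For any event $E$ and laws $\mathbb P,\mathbb P_0$, we have

$$\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\,|\,\mathbb P_0)+\ln2}{\ln(1/\mathbb P_0(E))}.$$

So the event has probability $o(1)$ for the modified process, and hence for the true one. ∎

## Appendix F: Proof of Theorem 5

Here $P$ may be bounded, and $O(\cdot)$ means bounded in probability. Put $m_*=\sqrt{2/\pi}$ and $F_N(u)=N^{-1}\sum_i|\xi_i\cdot u|$. By Lemma 2, uniformly on the unit sphere,

$$F_N(u)=\Big(1-\frac KN\Big)m_*+\frac KN\,\mathbb E|\varepsilon\cdot u|+O(\sqrt\alpha).$$

For every configuration, $u=m/|m|$ satisfies $|m|\le F_N(u)\le m_*+o(1)$.

*Sufficiency.* The norm $|m|$ increases along a descent, and initially it is at least $F_N(e)$. So $F_N(u)\ge F_N(e)$ throughout. Write $u=\rho e+y$ with $\rho>0$ and $|y|=\sigma$. For $\sigma$ below a small constant $\sigma_0$,

$$\mathbb E|\varepsilon\cdot u|=\rho+\mathbb E(|\varepsilon\cdot y|-\rho)_+\le\rho+C\sigma^4\le1-\sigma^2/4 .$$

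Hence $\sigma^2=O(\sqrt{NP}/K)$ as long as $\sigma\le\sigma_0$. The initial value of $\sigma$ and its increments are $o(1)$. If $K/\sqrt{NP}\to\infty$, then $\sigma$ remains $o(1)$, and $m_1\to m_*$.

*Necessity.* By passing to a subsequence, it suffices to prove the last statement of the theorem. A stable configuration satisfies $s_i\,\xi_i\cdot m\ge|\xi_i|^2/N>0$. Therefore

$$\sum_i\xi_i\operatorname{sgn}(\xi_i\cdot u)\ \text{ is parallel to }u.\tag{F1}$$

If $m_1$ is close to $m_*$, then $u$ is close to $e$. We show that (F1) fails throughout a small cap $|u-e|\le\delta$, with probability at least $1-\eta$.

Consider first the binary sites. At $u=e$ their sum is $Ke+O(\sqrt{KP})$. A sign can change only if $|\xi_i\cdot(u-e)|\ge1$. By the matrix norm bound, this happens at $O(\delta^2(K+P))$ sites and changes the sum by $O(\delta(K+P))$. So the binary contribution orthogonal to $u$ is $(O(\delta)+o(1))\sqrt{NP}$.

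For the Gaussian sites, put

$$W(u)=(NP)^{-1/2}\sum_{i>K}[\xi_i\operatorname{sgn}(\xi_i\cdot u)-m_*u].$$

We have $|W(e)|=O(1)$. The part of $W(e)$ orthogonal to $e$ consists of $P-1\ge1$ independent centered Gaussians of variance $(1-K/N)/P$. So its norm exceeds some $c_\eta>0$ with probability at least $1-\eta/2$, uniformly in $P$. It remains to prove

$$\sup_{|u-e|\le\delta}|W(u)-W(e)|=O(\sqrt\delta)+o(1).\tag{F2}$$

Take nets of the cap with mesh $\delta_j=2^{-j}\delta$ and at most $e^{CP(j+1)}$ points. Start from $\{e\}$, and stop at the first $J$ with $\delta_J\le\alpha^2$. For $|u-u'|\le3\delta_j$ and a unit vector $x$, consider

$$Y=(\xi_i\cdot x)\,[\operatorname{sgn}(\xi_i\cdot u)-\operatorname{sgn}(\xi_i\cdot u')].$$

The signs differ with probability $O(\delta_j)$. This event depends only on the direction of the projection of $\xi_i$ on the plane of $u$ and $u'$. Hence $\mathbb E|Y|^k\le\delta_jC^kk!$ for all $k\ge2$.

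Apply Bernstein's inequality, with a union bound over the net points and over a $\frac12$-net of vectors $x$. The total increment along the nets is

$$O\Big(\sum_{j\le J}\big[\sqrt{(j+1)\delta_j}+(j+1)\sqrt\alpha\big]\Big)=O(\sqrt\delta)+o(1).$$

Finally, let $u$ be within $\alpha^2$ of a point $u'$ of the last net. A sign can differ only if $|\xi_i\cdot u'|\le\alpha$ or $|\xi_i\cdot(u-u')|\ge\alpha$. By Chernoff's bound, the first case occurs at $O(P\ln(1/\alpha))$ sites, uniformly in $u'$. By the matrix norm bound, the second occurs at $O(N\alpha^2)$ sites.

Put $d=\lceil CP\ln(1/\alpha)\rceil$. Whp every submatrix with $d$ rows has norm $O(\sqrt P+\sqrt{d\ln(N/d)})$. So these sites contribute $O(P\ln^{3/2}(1/\alpha))=o(\sqrt{NP})$. This proves (F2).

For $\delta$ small enough, the component orthogonal to $u$ of the sum in (F1) therefore has norm at least $c_\eta\sqrt{NP}/2$ on the whole cap, with probability at least $1-\eta$. ∎
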